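# Relationship of Lattice-Point Counting with L-convexity: Failure of Barvinok's Inequality for Totally Unimodular Matrices

Claude

*Autonomous unpublished manuscript*

**Keywords:** discrete convex analysis, log-concavity, totally unimodular matrix, vector partition function, regular matroid.

## Abstract

Barvinok (2007) asked whether the number of contingency tables is log-concave under arbitrary convex combinations of the margins. We show that the corresponding statement for totally unimodular matrices is false, already for three right-hand sides and by an exponential factor. For a 3-connected regular system with a three-element circuit, we prove that the inequality holds for all systems obtained by gluing copies along this circuit if and only if the system is one of potential differences, that is, of L-convex type. We also study convolution with the minimum replaced by a sum of exponentials, for functions with finite domains. It takes two L$^\natural$-convex functions to a convex-extendible function, whereas for two M-convex functions even convexity on a line can fail. On a network, the result is integrally-convex for all convex edge costs exactly when there is no $K_{2,3}$ minor. Barvinok's original question, which concerns networks, remains open.

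## 1 Introduction

Convexity in real variables survives two ways of eliminating a variable: minimizing $f$, and integrating $e^{-f}$. The second is Prékopa's theorem [20].

On the integer lattice, minimization is well understood. Murota–Shioura [18] compared M-convexity and L-convexity with the integral convexity of Favati–Tardella, the discrete convexity of Miller, and convex-extendibility, and determined which of these survive addition and convolution. In particular, the convolution of two M$^\natural$-convex functions, or of two L$^\natural$-convex functions, is integrally-convex.

Much less is known about summation. Let $T(b)$ be the number of nonnegative integral solutions of $Az=b$. Barvinok [2] asked, for contingency tables and their weighted versions, whether

$$T(b)\ \ge\ \prod_i T(b_i)^{\lambda_i}\tag{1.1}$$

holds whenever the integral vector $b=\sum_i\lambda_i b_i$ is a convex combination of integral vectors $b_i$. In the terms of [18], this asks whether $-\log T$ is convex-extendible. Barvinok proved (1.1) up to a correction factor; see also [4]. Exact inequalities in the directions $\chi_u-\chi_v$ come from Lorentzian polynomials [3, 10]. Recently, Leake–Mohammadi Yekta [13] settled the case of margins on a line, and obtained log-concavity results and counting bounds for all totally unimodular polytopes. It is therefore natural to expect that total unimodularity implies (1.1).

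In this paper, we show that it does not, and we identify the obstruction.

- There are totally unimodular matrices with $6m+3$ columns, and integral vectors $b=(b_1+b_2+b_3)/3$, for which $T(b)=3\cdot2^m$ while the $T(b_i)$ are $1,3^m,3^m$. Thus (1.1) fails for $m\ge28$ (Theorem 3.1).
- Gluing copies of a regular system along a three-element circuit preserves regularity. If the system is 3-connected, all the glued systems satisfy (1.1) if and only if the original one is a system of potential differences (Theorem 3.5). This is our main result.
- For functions with finite domains, the summation analogue of convolution takes L$^\natural$-convex pairs to convex-extendible functions (Theorem 4.1). For M-convex pairs it can destroy convexity on a line (Theorem 4.3).
- For flows in a network, integral convexity and Miller's convexity each hold for all convex edge costs with finite domains if and only if the network has no $K_{2,3}$ minor (Theorem 4.4).

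Our counterexamples to (1.1) are not networks, so we do not settle Barvinok's original question. They show that an affirmative answer must use more than total unimodularity.

The positive results rest on the discrete Prékopa–Leindler inequality of Klartag–Lehec [12] and Halikias–Klartag–Slomka [9], in the entropy form of Gozlan–Roberto–Samson–Tetali [8]. Log-concavity of L-convex type also underlies the work of Speyer [23]. A failure of three-point log-concavity is known for mixed volumes [6].

Section 2 fixes terminology. Section 3 treats totally unimodular systems, and Section 4 treats convolutions and networks. The longer proofs are collected in Section 5.

## 2 Definitions on Discrete Convexity and Counting Functions

Let $V$ be a finite set. We write $\chi_v$ for the unit vector of $v\in V$ and $\mathbf 1$ for the all-one vector. Rounding is componentwise, and

$$\mathrm N_0(x)=\{y\in\mathbf Z^V\mid\lfloor x\rfloor\le y\le\lceil x\rceil\}\qquad(x\in\mathbf R^V).$$

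Functions take values in $\mathbf R\cup\{+\infty\}$ and have nonempty domain $\mathrm{dom}\,f=\{x\mid f(x)<+\infty\}$. The indicator function $\delta_S$ is $0$ on $S$ and $+\infty$ elsewhere.

For $f$ on $\mathbf Z^V$, let $\tilde f(x)$ be the least value of $\sum_y\lambda_yf(y)$ over all convex combinations $x=\sum_y\lambda_yy$ of points of $\mathrm N_0(x)$. Following [18], we call $f$

- *convex-extendible* if it is the restriction of a closed convex function on $\mathbf R^V$;
- *integrally-convex* if $\tilde f$ is convex;
- *discretely-convex* (in Miller's sense) if, for all $x,y\in\mathrm{dom}\,f$ and $\alpha\in[0,1]$, the minimum of $f$ on $\mathrm N_0(\alpha x+(1-\alpha)y)$ is at most $\alpha f(x)+(1-\alpha)f(y)$.

Integral convexity implies the other two properties [18, Theorem 3.3]. If $\mathrm{dom}\,f$ is finite, the convex closure of $f$ at an integral point is the value of a linear program with rational vertices. Hence such an $f$ is convex-extendible if and only if

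$$Nf(x)\le\sum_{i=0}^{N-1}f(x_i)\qquad\Big(N\ge1;\ \ x,x_i\in\mathbf Z^V;\ \ Nx=\sum_i x_i\Big).\tag{2.1}$$

We use the following criterion, due to Favati–Tardella when the domain is a box.

**Theorem 2.1 ([16])** *A function $f$ with an integrally-convex domain is integrally-convex if and only if $2\tilde f((x+y)/2)\le f(x)+f(y)$ for all $x,y\in\mathrm{dom}\,f$ with $\|x-y\|_\infty=2$.*

A function $g$ is *L$^\natural$-convex* if

$$g(x)+g(y)\ \ge\ g\Big(\Big\lfloor\frac{x+y}2\Big\rfloor\Big)+g\Big(\Big\lceil\frac{x+y}2\Big\rceil\Big)\qquad(x,y\in\mathbf Z^V).\tag{2.2}$$

A set defined by integral bounds on coordinates and on differences of coordinates has an L$^\natural$-convex indicator function. An *M-convex set* is the set of integral points of an integral base polyhedron, and its indicator function is M-convex [17]. A function is *separable-convex* if it is a sum $\sum_v\varphi_v(x(v))$ of convex functions on $\mathbf Z$.

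If at least one of $f_1,f_2$ has a finite domain, their *soft convolution* is

$$(f_1\circledast f_2)(x)=-\log\sum_{y\in\mathbf Z^V}\exp\big(-f_1(y)-f_2(x-y)\big).$$

Retaining only the largest term of the sum gives the usual convolution $f_1\Box f_2$.

A subspace $L\subseteq\mathbf R^E$ is *regular* if it is the kernel of a totally unimodular matrix. Let $M(L)$ be the matroid on $E$ given by linear independence of the coordinate functions on $L$. The following facts are standard [19, 21].

**(R1)** $L$ is regular if and only if the support of each nonzero $z\in L$ contains the support of a nonzero $\{0,\pm1\}$-vector of $L$. In this case $L^\perp$ is regular, and each $z\in L$ is a nonnegative combination of $\{0,\pm1\}$-vectors $y\in L$ that *conform* to $z$, meaning that $y(e)z(e)>0$ whenever $y(e)\ne0$.

**(R2)** If $L$ is regular, then $M(L)$ is a regular matroid, and a vector of $L$ that is integral on a basis of $M(L)$ is integral. Two regular subspaces with the same matroid differ only by sign changes of coordinates.

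**(R3)** If $L$ is regular and $C,D\subseteq E$ are disjoint, then the projection of $\{x\in L\mid x|_C=\mathbf 0\}$ to the coordinates outside $C\cup D$ is regular. Its matroid is $M(L)/C\setminus D$.

Two regular subspaces are associated with a directed graph $G=(V,E)$. The *tension space* consists of the vectors $\nabla\pi$ for $\pi\in\mathbf R^V$, where $\nabla\pi(u,v)=\pi(v)-\pi(u)$. Its matroid is the cycle matroid $M(G)$. The *circulation space* is the kernel of the boundary map $\partial$, which gives outflow minus inflow at each vertex. Its matroid is the bond matroid $M^*(G)$. By (R2), a regular subspace is a tension space if and only if its matroid is graphic.

For a regular subspace $L$ and a separable-convex $\varphi$ with finite domain, the *counting function* is

$$F_{L,\varphi}(c)=(\varphi\circledast\delta_{L\cap\mathbf Z^E})(c)=-\log\sum_{x\in L\cap\mathbf Z^E}e^{-\varphi(c+x)}\qquad(c\in\mathbf Z^E).\tag{2.3}$$

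Write $L=\ker A$ with $A$ totally unimodular of full row rank. The sum in (2.3) is then the total weight of the integral solutions of $Az=Ac$. So $F_{L,\varphi}$ is a function of $Ac$ with finite domain, and (2.1) characterizes its convex-extendibility as well. In this setting (2.1) is the weighted form of (1.1).

## 3 Relationship between Convex-extendibility and L-convexity

The usual convolution $\varphi\Box\delta_{L\cap\mathbf Z^E}$ is integrally-convex for every regular $L$. Indeed, $L\cap\mathbf Z^E$ is integrally-convex, and convolution with a separable-convex function preserves this property [15]. We first show that the soft convolution need not even be convex-extendible.

For $m\ge1$ and $(s,t)\in\mathbf Z^2$, let $T_m(s,t)$ be the number of nonnegative integral solutions $(x,y,p_1,q_1,\dots,p_m,q_m)$ of

$$\begin{gathered}x+y\le s,\qquad x+p_k\le1,\qquad y+q_k\le1,\qquad p_k+q_k\le t,\\ x+y+p_k+q_k\ge s+t-1\qquad(k=1,\dots,m).\end{gathered}\tag{3.1}$$

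**Theorem 3.1** *The matrix of (3.1) is totally unimodular, and*

$$T_m(1,1)=3\cdot2^m,\qquad T_m(3,0)=1,\qquad T_m(0,2)=T_m(0,1)=3^m.$$

*Consequently, for each $m\ge28$ the inequality (1.1) fails for a totally unimodular matrix with $4m+1$ rows and $6m+3$ columns.*

**Proof.** By Ghouila-Houri's criterion [21, Theorem 19.3], it suffices to sign any given set $J$ of columns so that every row sum lies in $\{0,\pm1\}$. Give $x$ and the $q_k$ the sign $+$, and give $y$ and the $p_k$ the sign $-$. All rows with two variables then satisfy the requirement. A row with four variables violates it only if $J$ meets $\{x,y,p_k,q_k\}$ in exactly $\{x,q_k\}$ or exactly $\{y,p_k\}$. In that case reverse the sign of $q_k$ or $p_k$, respectively. The other rows containing that variable contain no further member of $J$, so they remain valid.

We now count the solutions.

- For $(s,t)=(1,1)$, the pair $(x,y)$ is $(0,0)$, $(1,0)$ or $(0,1)$. Each choice leaves two possibilities for every $(p_k,q_k)$.
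- For $(3,0)$, we must have $p_k=q_k=0$ and $x=y=1$.
- For $(0,2)$, we have $x=y=0$, and $(p_k,q_k)$ is any $0$–$1$ pair except $(0,0)$.
- For $(0,1)$, we have $x=y=0$, and $(p_k,q_k)$ is any $0$–$1$ pair except $(1,1)$.

Slack variables turn (3.1) into a totally unimodular system $Az=b$, $z\ge\mathbf 0$ of the stated size, where $b$ is affine in $(s,t)$. The point $(1,1)$ is the mean of the other three points, and

$$\frac{T_m(3,0)\,T_m(0,2)\,T_m(0,1)}{T_m(1,1)^3}=\frac1{27}\Big(\frac98\Big)^m.$$

This exceeds $1$ for $m\ge28$. □

Even the weaker inequality with a minimum in place of the geometric mean is false.

**Corollary 3.2** *There are a totally unimodular matrix and integral vectors $b=(b_1+b_2+b_3)/3$ such that $0<T(b)<T(b_1)=T(b_2)=T(b_3)<\infty$.*

**Proof.** Relative to $(1,1)$, the other three points are $(2,-1),(-1,1),(-1,0)$. These sum to zero, and any two form a basis of $\mathbf Z^2$. Hence an integral affine map $\theta$ fixes $(1,1)$ and permutes the three points cyclically. Take the direct sum of three copies of (3.1), with parameters $(s,t)$, $\theta(s,t)$ and $\theta^2(s,t)$. It has $27\cdot8^m$ solutions at $(1,1)$ and $9^m$ at each of the three points. Let $m=28$. □

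Thus a level set of $-\log T$ has a hole. Up to a lattice isomorphism, the hole and the three points around it form the configuration in Károlyi's example [18, Example 3.1].

No such behavior occurs for tension spaces, where the solutions form L$^\natural$-convex sets when expressed by potentials.

**Theorem 3.3** *If $L$ is a tension space, then $F_{L,\varphi}$ is convex-extendible for every separable-convex $\varphi$ with finite domain.*

**Proof.** See Section 5.1. □

To state a converse, let $\Delta$ be a three-element circuit of $M(L)$. We glue $m$ copies of $L$ along $\Delta$:

$$L^{(m)}=\{(z^1,\dots,z^m)\in L^m\mid z^1|_\Delta=\dots=z^m|_\Delta\}.$$

The three shared coordinates are listed only once. For matroids this is the generalized parallel connection of Brylawski [5], for which preservation of regularity is known. We include a direct proof.

**Lemma 3.4** *If $L$ is regular, so is $L^{(m)}$.*

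**Proof.** Write $\Delta=\{e,f,g\}$. Since $L^\perp$ is regular, we may change signs so that $z(e)+z(f)+z(g)=0$ on $L$. We verify (R1) for a nonzero $z=(z^1,\dots,z^m)\in L^{(m)}$.

Suppose $z$ vanishes on $\Delta$. Take a nonzero $\{0,\pm1\}$-vector of $L$ conforming to some $z^k\neq\mathbf 0$, and extend it by zero to the other copies.

Otherwise, after negating $z$ and renaming if necessary, we have $z(e)>0$, $z(f)<0$ and $z(g)\le0$. For each $k$, there is a $\{0,\pm1\}$-vector $y^k\in L$ conforming to $z^k$ with $y^k(f)=-1$. Then $y^k(e)+y^k(g)=1$, which forces $y^k(e)=1$ and $y^k(g)=0$. The $y^k$ therefore agree on $\Delta$, and $(y^1,\dots,y^m)$ is the required vector. □

**Theorem 3.5** *Let $L$ be a regular subspace such that $M(L)$ is 3-connected, and let $\Delta$ be a three-element circuit of $M(L)$. The following are equivalent.*

(a) *$L$ is a tension space.*

(b) *$F_{L^{(m)},\varphi}$ is convex-extendible for every $m\ge1$ and every separable-convex $\varphi$ with finite domain.*

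(c) *$F_{L^{(28)},\varphi}$ is convex-extendible whenever $\varphi$ is the indicator function of a finite box.*

*If* (a) *fails, then for every $m$ there are a finite box and integral vectors $c_0=(c_1+c_2+c_3)/3$ such that the box contains exactly $3\cdot2^m,\,1,\,3^m,\,3^m$ integral points of $c_i+L^{(m)}$ for $i=0,1,2,3$, respectively.*

**Proof.** See Section 5.2. □

The following example turns out to be the only obstruction needed.

**Example 3.6** Let $K$ be the circulation space of $K_{3,3}$, viewed as the $3\times3$ matrices with zero row and column sums. Let $\Delta$ be the first column.

Given nonnegative integers $\kappa=(\kappa_1,\kappa_2,\kappa_3)$ with sum $3$, let $c(\kappa)$ be the identity matrix with $\kappa-\mathbf 1$ added to its first row. It has row sums $1$ and column sums $\kappa$, and it is affine in $\kappa$. Use this shift in every copy.

The $0$–$1$ points of the shifted space $K^{(m)}$ are the $m$-tuples of $0$–$1$ matrices with these margins and a common first column. Their number is

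$$\binom3{\kappa_1}\binom{3-\kappa_1}{\kappa_2}^m.\tag{3.2}$$

For $\kappa=(1,1,1),(3,0,0),(0,2,1),(0,1,2)$, this gives $3\cdot2^m,\,1,\,3^m,\,3^m$. Eliminating the last row and column of each matrix yields (3.1). □

**Remark 3.7** For $m\ge3$, the space $K^{(m)}$ is not a circulation space. Each copy of $M(K)$ has an $M(K_4)$ minor containing $\Delta$, and three such minors glued along $\Delta$ give the cycle matroid of a nonplanar graph. This is why Theorem 3.1 leaves the question of [2] open. □

## 4 Soft Convolution of Discrete Convex Functions

We next consider three situations in which the usual convolution is integrally-convex [17, 18]. Table 1 shows what remains true for the soft convolution.

**Table 1:** Properties guaranteed for the soft convolution (finite domains)

| | convex-extendible | discretely-convex | integrally-convex |
|---|---|---|---|
| two L$^\natural$-convex functions | ○ (Th. 4.1) | × (Ex. 4.2) | × (Ex. 4.2) |
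| two M-convex functions | × (Th. 4.3) | × (Th. 4.3) | × (Th. 4.3) |
| edge costs of a network | open | iff no $K_{2,3}$ minor (Th. 4.4) | iff no $K_{2,3}$ minor (Th. 4.4) |

### 4.1 L$^\natural$-convex Functions

**Theorem 4.1** *The soft convolution of two L$^\natural$-convex functions with finite domains is convex-extendible.*

**Proof.** See Section 5.1. □

The conclusion cannot be strengthened to integral convexity.

**Example 4.2** Consider the L$^\natural$-convex sets

$$\begin{aligned}S_1&=\{q\in\mathbf Z^5\mid-2\le q_1=q_2=q_3\le q_4=q_5\le0\},\\ S_2&=\{r\in\mathbf Z^5\mid r_1\le0\le r_2,\ r_3\le r_4,\ r_5\le0,\ \|r\|_\infty\le5\}.\end{aligned}$$

Put $\ell(p)=(p_2+p_4-p_5)\log2$ and $g=(\delta_{S_1}+\ell)\circledast(\delta_{S_2}+\ell)$. At the points used below, $g(p)=\ell(p)-\log n(p)$, where $n(p)$ counts the integral pairs $(s,t)$ with

$$-2\le s\le t\le0,\qquad p_1\le s\le p_2,\qquad t-s\le p_4-p_3,\qquad p_5\le t.$$

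We have $n(\mathbf 0)=1$, and $n(p')=3$ for $p'=(-2,-1,0,1,-1)$. Thus $g(\mathbf 0)+g(p')=-\log(3/2)<0$.

The points of $\mathrm N_0(p'/2)$ are $p=(-1,\varepsilon_1-1,0,\varepsilon_2,-\varepsilon_3)$ with $\varepsilon_i\in\{0,1\}$. For $k=\varepsilon_1+\varepsilon_2+\varepsilon_3$, we get $n(p)=k$ and $e^{-g(p)}=k\,2^{1-k}\le1$. Hence $g\ge0$ on $\mathrm N_0(p'/2)$, and $g$ is not discretely-convex. □

### 4.2 M-convex Functions

By the results of Brändén–Huh [3], the soft convolution of two M-convex functions with finite domains is convex in the directions $\chi_u-\chi_v$. This does not extend to other directions.

**Theorem 4.3** *For every $m\ge1$, there are finite M-convex sets $S_1,S_2\subseteq\mathbf Z^{16m}$ and vectors $x\in\mathbf Z^{16m}$, $d\in\{0,\pm1\}^{16m}$ such that $f=\delta_{S_1}\circledast\delta_{S_2}$ satisfies*

$$e^{-f(x-d)}=e^{-f(x+d)}=144^m,\qquad e^{-f(x)}=2\cdot128^m.$$

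*For $m\ge6$ we have $f(x-d)+f(x+d)<2f(x)$, so $f$ is neither convex-extendible nor discretely-convex.*

**Proof.** See Section 5.3. □

### 4.3 Networks

For a directed graph $G=(V,E)$ and a separable-convex $\varphi$ on $\mathbf Z^E$ with finite domain, define

$$F_G(b)=-\log\sum_{x\in\mathbf Z^E:\ \partial x=b}e^{-\varphi(x)}\qquad(b\in\mathbf Z^V).$$

This is a soft convolution with one M-convex factor for each edge. Edge directions are immaterial, because reversing $e$ amounts to replacing $\varphi_e(t)$ by $\varphi_e(-t)$.

**Theorem 4.4** *The following are equivalent.*

(a) *The underlying graph of $G$ has no $K_{2,3}$ minor.*

(b) *$F_G$ is integrally-convex for every separable-convex $\varphi$ with finite domain.*

(c) *$F_G$ is discretely-convex for every such $\varphi$.*

**Proof.** See Section 5.4. □

## 5 Proofs

### 5.1 Proofs of Theorems 3.3 and 4.1

Fix $N\ge1$, and let $i,j$ range over $0,\dots,N-1$. For an integral vector $S$, put

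$$\rho_j(S)=\Big\lfloor\frac{S+j\mathbf 1}N\Big\rfloor.$$

Then $\sum_j\rho_j(S)=S$. A *balancing step* on integral vectors $(x_0,\dots,x_{N-1})$ chooses $i<j$ and replaces $(x_i,x_j)$ by $(\lfloor(x_i+x_j)/2\rfloor,\lceil(x_i+x_j)/2\rceil)$.

**Lemma 5.1** *Finitely many balancing steps transform $(x_i)_i$ into $(\rho_j(S))_j$, where $S=\sum_ix_i$.*

**Proof.** A step preserves $S$ and keeps the vectors in their original bounding box. If it changes the tuple, then either it decreases $\sum_i\|x_i\|_2^2$, or it preserves this quantity and increases $\sum_i i\langle\mathbf 1,x_i\rangle$. So we reach a tuple fixed by all steps. It satisfies $x_0\le\dots\le x_{N-1}\le x_0+\mathbf 1$, which gives $x_j=\rho_j(S)$. □

Let $H$ denote Shannon entropy.

**Theorem 5.2 ([8, Theorem 8])** *Let $X,Y$ be bounded, integer-valued, nondecreasing functions of one uniform random variable on $(0,1)$. Then*

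$$H\big(\lfloor(X+Y)/2\rfloor\big)+H\big(\lceil(X+Y)/2\rceil\big)\ge H(X)+H(Y).$$

For $N=2$, the next lemma is the inequality of [12, 9]. The general case follows by iterating Theorem 5.2.

**Lemma 5.3** *Let $u_i,w_j:\mathbf Z^n\to\mathbf R_{\ge0}$ have finite supports, and suppose that*

$$\prod_iu_i(x_i)\le\prod_jw_j\big(\rho_j(x_0+\dots+x_{N-1})\big)\qquad(x_0,\dots,x_{N-1}\in\mathbf Z^n).$$

*Then $\prod_i\sum_xu_i(x)\le\prod_j\sum_xw_j(x)$.*

**Proof.** The case $n=0$ is trivial, and we may assume that no $u_i$ vanishes identically.

Let $n=1$. Realize the distributions proportional to the $u_i$ by nondecreasing step functions $X_i$ of a common uniform variable. Put $Y_j=\rho_j(\sum_iX_i)$. Regard each $X_i$ as the vector of its values on a common finite partition of $(0,1)$. Balancing steps preserve monotonicity, so Lemma 5.1 and Theorem 5.2 give $\sum_iH(X_i)\le\sum_jH(Y_j)$. Therefore

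$$\begin{aligned}\sum_i\log\sum_xu_i(x)&=\sum_i\big(H(X_i)+\mathbf E\log u_i(X_i)\big)\\&\le\sum_j\big(H(Y_j)+\mathbf E\log w_j(Y_j)\big)\le\sum_j\log\sum_xw_j(x).\end{aligned}$$

The last step is Jensen's inequality.

For $n>1$, fix last coordinates $t_0,\dots,t_{N-1}$, and apply the induction hypothesis to $u_i(\cdot,t_i)$ and $w_j(\cdot,\rho_j(\sum_it_i))$. It shows that the sums over the first $n-1$ coordinates satisfy the hypothesis for $n=1$. □

**Proof of Theorem 3.3.** Identifying one vertex from each component does not change the tension space, so assume that the graph is connected. Fix a root. The integral tensions correspond bijectively to the integral potentials vanishing at the root.

Let $Nc=\sum_ic_i$, and define on these potentials

$$u_i(\pi)=e^{-\varphi(c_i+\nabla\pi)},\qquad w_j(\pi)=e^{-\varphi(c+\nabla\pi)}.$$

Given $\pi_0,\dots,\pi_{N-1}$ with sum $S$, put $\sigma_j=\rho_j(S)$. These potentials also vanish at the root. For each edge $e$, the integer $\nabla\sigma_j(e)$ differs from $\nabla S(e)/N$ by less than $1$. Thus the $N$ integers $c(e)+\nabla\sigma_j(e)$ differ from one another by at most $1$. They have the same sum as the integers $c_i(e)+\nabla\pi_i(e)$. Convexity of $\varphi_e$ gives

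$$\sum_j\varphi_e\big(c(e)+\nabla\sigma_j(e)\big)\le\sum_i\varphi_e\big(c_i(e)+\nabla\pi_i(e)\big).$$

Summing over $e$ yields the hypothesis of Lemma 5.3. Its conclusion is (2.1) for $F_{L,\varphi}$. □

**Proof of Theorem 4.1.** By (2.2) and Lemma 5.1, every L$^\natural$-convex $g$ satisfies

$$\sum_jg\Big(\rho_j\Big(\sum_ix_i\Big)\Big)\le\sum_ig(x_i).\tag{5.1}$$

Let $g_1,g_2$ be the given functions, and let $Np=\sum_ip_i$. Take integral $q_0,\dots,q_{N-1}$ with sum $S$. Apply (5.1) to $g_1$ at the points $q_i$, and to the L$^\natural$-convex function $r\mapsto g_2(-r)$ at the points $q_i-p_i$. Since $\rho_j(S-Np)=\rho_j(S)-p$, we obtain

$$\sum_j\big(g_1(\rho_j(S))+g_2(p-\rho_j(S))\big)\le\sum_i\big(g_1(q_i)+g_2(p_i-q_i)\big).$$

Lemma 5.3, with $u_i(q)=e^{-g_1(q)-g_2(p_i-q)}$ and $w_j(q)=e^{-g_1(q)-g_2(p-q)}$, now gives (2.1) for $g_1\circledast g_2$. □

### 5.2 Proof of Theorem 3.5

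Suppose (a) holds. Then $L$ is the tension space of a connected graph in which $\Delta$ is a triangle. Tensions that agree on $\Delta$ have potentials that, after adding constants, agree on its three vertices. So $L^{(m)}$ is the tension space of $m$ copies of the graph identified along this triangle. Theorem 3.3 gives (b), and (b) clearly implies (c).

It remains to prove the final assertion of the theorem, since for $m=28$ it contradicts (c). We use the following result of Asano, Nishizeki and Seymour.

**Theorem 5.4 ([1])** *Let $\Delta$ be a three-element circuit of a 3-connected nongraphic matroid. Then the matroid has a minor that contains $\Delta$ and is isomorphic to $U_{2,4}$, the Fano matroid, or $M^*(K_{3,3})$.*

Assume that $L\subseteq\mathbf R^E$ is not a tension space. Then $M(L)$ is regular and nongraphic. Regularity excludes the first two minors in Theorem 5.4, so

$$M(L)/C\setminus D\cong M^*(K_{3,3}),\qquad\Delta\subseteq E':=E\setminus(C\cup D).$$

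As with any minor, we may choose $C$ independent and $D$ coindependent [19]. The set $\Delta$ remains dependent in the minor. The only bonds of $K_{3,3}$ with at most three edges are the vertex stars, so $\Delta$ corresponds to a vertex star.

Let $L_C=\{x\in L\mid x|_C=\mathbf 0\}$. By (R2) and (R3), after changing signs of coordinates, the projection of $L_C$ to $E'$ is the space $K$ of Example 3.6, with $\Delta$ as its first column. Sign changes map boxes to boxes, so they do not affect the assertion.

Since $D$ is coindependent, $E'$ contains a basis of $M(L)/C$. Hence the projection $L_C\to K$ is injective. By (R2), it is a bijection between the integral points of the two spaces.

Extend the shift $c(\kappa)$ of Example 3.6 by zero on $C\cup D$, and use it in each copy of $L$. In every copy impose the bounds

$$0\le z(e)\le1\quad(e\in E'),\qquad z(e)=0\quad(e\in C),\qquad|z(e)|\le R\quad(e\in D).$$

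Under the first two conditions, the integral points of the shifted space $L^{(m)}$ correspond bijectively to the tuples counted by (3.2). There are finitely many of them for the four values of $\kappa$ in that example. For sufficiently large $R$, the third condition excludes none.

The four shifts therefore give the required counts. The first is the mean of the other three, because $c(\kappa)$ is affine. □

### 5.3 Proof of Theorem 4.3

We start from the binary matroid of Seymour–Welsh [22], which has a positively correlated pair of elements; see also [11]. Let $e_0,\dots,e_3$ be a basis of $\mathbf F_2^4$. The eight elements are

$$a=e_0,\qquad b=e_1+e_2+e_3,\qquad e_i,\ e_i+e_0\quad(i=1,2,3).$$

Call each pair $\{e_i,e_i+e_0\}$ a *leg*, and let $R$ be the union of the legs. The bases $B$ are counted as follows.

| $B\cap\{a,b\}$ | possible sets $B\cap R$ | number |
|---|---|---|
| $\{a,b\}$ | one element from each of two legs | $12$ |
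| $\{a\}$ | one element from each leg | $8$ |
| $\{b\}$ | one from each leg, with sum $b+e_0$; or a whole leg and one more element | $4+12=16$ |
| $\emptyset$ | a whole leg and one element from each other leg | $12$ |

Take the direct sum of $2m$ copies, indexed by $k\in\mathbf Z/2m\mathbf Z$. Let $S_1$ be the set of characteristic vectors of its bases. Partition the ground set into the sets $R_k$ and the pairs

$$\{a_{2j},a_{2j+1}\},\qquad\{b_{2j+1},b_{2j+2}\}\qquad(j=0,\dots,m-1).$$

Let $S_2$ consist of the integral vectors with entries in $[-4,4]$ and sum zero on every part. Both $S_1$ and $S_2$ are M-convex.

Choose a representative of each part. For $t\in\{-1,0,1\}$, let $x+td$ have entry $1+t$ at the representatives of the pairs, entry $3-t$ at those of the $R_k$, and zero elsewhere. Subtracting a $0$–$1$ vector leaves all entries in $[-4,4]$. Therefore $e^{-f(x+td)}$ counts the bases having $1+t$ elements in each pair and $3-t$ elements in each $R_k$.

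For $t=1$, every copy uses both $a_k$ and $b_k$. For $t=-1$, every copy uses neither. Each case gives $12^{2m}=144^m$ bases.

For $t=0$, every copy uses exactly one of $a_k,b_k$. The conditions on the pairs force this choice to alternate around the cycle of copies. There are two alternating patterns, and each gives $(8\cdot16)^m=128^m$ bases.

Finally, $(144/128)^m=(9/8)^m>2$ for $m\ge6$. □

### 5.4 Proof of Theorem 4.4

The implication (b)$\Rightarrow$(c) is [18, Theorem 3.3].

**Proof of (c)$\Rightarrow$(a).** Since $K_{2,3}$ has maximum degree three, a graph with this minor contains a subdivision of it. Let $t,u$ be the two vertices of degree three in the subdivision. Choose interior vertices $v_1,v_2,v_3$ on the three paths between them, and direct the six resulting subpaths away from the $v_i$.

Allow flow values $0$ and $1$ on these subpaths, and only $0$ elsewhere. Give a unit of flow cost $0$ on each subpath to $t$, and total cost $\log2$ on each subpath to $u$. Then $F_G(\mathbf 0)=0$, and

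$$F_G(b)=-\log(3/2)\qquad\text{for}\qquad b=\chi_{v_1}+\chi_{v_2}+\chi_{v_3}-2\chi_t-\chi_u.$$

The points of $\mathrm N_0(b/2)$ with coordinate sum zero are $\chi_{v_i}-\chi_t$ and $\chi_{v_i}+\chi_{v_j}-\chi_t-\chi_u$ for $i\ne j$. The former admit one flow of weight $1$. The latter admit two flows of weight $1/2$. Hence the minimum of $F_G$ on $\mathrm N_0(b/2)$ is $0$, which exceeds $(F_G(\mathbf 0)+F_G(b))/2$. Thus (c) fails. □

For (a)$\Rightarrow$(b), note first that $\mathrm{dom}\,F_G$ is a Minkowski sum of M-convex segments, one for each edge. It is therefore integrally-convex [18, Theorems 4.10 and 3.9]. By Theorem 2.1, it suffices to establish the following property.

**(P)** For all $b,b'\in\mathrm{dom}\,F_G$, there are integral $a,a'$ with

$$a+a'=b+b',\qquad\|a-a'\|_\infty\le1,\qquad F_G(a)+F_G(a')\le F_G(b)+F_G(b').\tag{5.2}$$

Given $b,b'$, call a vertex $v$ *odd* if $b(v)+b'(v)$ is odd. The number of odd vertices is even.

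**Lemma 5.5** *Let $G$ be a connected plane graph. Suppose a face is bounded by a cycle $\Gamma$ containing all the odd vertices. Then (5.2) holds for some $a,a'$.*

**Proof.** Direct $\Gamma$ so that the given face lies to its right. Let $\pi$ range over the integral functions on faces that vanish on this face, and put

$$d\pi(e)=\pi(\text{right face of }e)-\pi(\text{left face of }e).$$

The map $\pi\mapsto d\pi$ is a bijection onto the integral circulations.

List the odd vertices as $v_1,\dots,v_{2k}$ along $\Gamma$. Let $\eta$ be the characteristic vector of the union of the directed subpaths from $v_{2j-1}$ to $v_{2j}$. Then $\partial\eta$ is $\pm1$ at the odd vertices and zero elsewhere. Since $G$ is connected, there are integral $\zeta,\xi$ with

$$\partial\zeta=(b+b'-\partial\eta)/2,\qquad\partial\xi=b.$$

Put $\xi'=2\zeta+\eta-\xi$, so that $\partial\xi'=b'$. Set $a=\partial\zeta$ and $a'=\partial(\zeta+\eta)$. These satisfy the first two conditions of (5.2).

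Given $\pi,\pi'$, let $\sigma=\lfloor(\pi+\pi')/2\rfloor$ and $\sigma'=\lceil(\pi+\pi')/2\rceil$. The flows

$$\zeta+d\sigma,\qquad\zeta+\eta+d\sigma'$$

have the same sum as $\xi+d\pi$ and $\xi'+d\pi'$. Their difference is $\eta+d(\sigma'-\sigma)$, where $\sigma'-\sigma$ is $0$–$1$ valued. Outside $\Gamma$ we have $\eta=0$. On $\Gamma$ we have $\eta\in\{0,1\}$ and $d(\sigma'-\sigma)\in\{0,-1\}$. So the difference lies in $\{0,\pm1\}$ on every edge, and convexity gives

$$\varphi(\zeta+d\sigma)+\varphi(\zeta+\eta+d\sigma')\le\varphi(\xi+d\pi)+\varphi(\xi'+d\pi').$$

Lemma 5.3 with $N=2$ yields the last condition of (5.2). □

**Lemma 5.6** *Property* (P) *holds for $K_4$, with parallel edges allowed.*

**Proof.** Any two vertices lie on a common face, so Lemma 5.5 applies whenever at most two vertices are odd. This includes all pairs with $\|b-b'\|_\infty=2$. Hence $F_G$ is integrally-convex by Theorem 2.1.

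Suppose all four vertices are odd, and let $x=(b+b')/2$. The points of $\mathrm N_0(x)$ with coordinate sum zero are the six points $\lfloor x\rfloor+\chi_u+\chi_v$ with $u\ne v$. A convex combination of them equals $x$ exactly when its coefficients satisfy $\sum_{v\ne u}\lambda_{uv}=1/2$ for each $u$. These equations force complementary pairs of vertices to have equal coefficients.

Thus $2\tilde F_G(x)=F_G(a)+F_G(a')$ for two of the six points with $a+a'=2x$. Integral convexity gives (5.2). □

**Proof of (a)$\Rightarrow$(b).** Loops change $F_G$ only by a constant, so we delete them. Adding edges with cost $\delta_{\{0\}}$ does not change $F_G$. We may therefore join the components by bridges and then double every bridge. This creates no $K_{2,3}$ minor.

Apart from parallel edges, every block is outerplanar or is $K_4$. Indeed, a block that is not outerplanar and has no $K_{2,3}$ minor contains a subdivision of $K_4$ [7]. If the block has at least five vertices, 2-connectivity yields such a subdivision with at least one subdivided edge. That graph has a $K_{2,3}$ minor, a contradiction. Lemmas 5.5 and 5.6 therefore give (P) for every block.

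It remains to show that (P) is preserved when two connected graphs $G_1,G_2$ are joined at a single vertex $v$. Every boundary vector has a unique expression $b=b_1+b_2$, where $b_i$ is supported on $G_i$ and has sum zero. Moreover,

$$F_G(b)=F_{G_1}(b_1)+F_{G_2}(b_2).$$

Given $b,b'$, choose $a_i,a_i'$ as in (5.2) for $b_i,b_i'$ in $G_i$. By interchanging $a_2$ and $a_2'$ if necessary, arrange that

$$\big(a_1(v)-a_1'(v)\big)\big(a_2(v)-a_2'(v)\big)\le0.$$

Then $a=a_1+a_2$ and $a'=a_1'+a_2'$ satisfy (5.2). Induction on the number of blocks completes the proof. □
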